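# Stability of Signed Barcodes as Measures, One Simplex at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiparameter persistent homology describes a simplicial complex that is filtered by $n$ functions at once. Its Hilbert function can be stored as a signed point measure, which Loiseaux, Scoccola, Carrière, Botnan and Oudot turn into a feature vector. Their guarantees rest on a stability theorem: for $n\le 2$, the measure is an $n$-Lipschitz function of the filtration. The existing proof combines two theorems about the presentation distance between persistence modules. In this paper, we give a proof of about a page whose only algebraic input is the rank–nullity formula. The reason for stability is that a short move of one simplex changes the Hilbert function only on a rectangle, and there by a constant $\pm1$. The same computation shows that the constant $2$ is optimal, and that for $n\ge3$ no constant is valid for all complexes, which answers a question of those authors.

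## 1 Introduction

### 1.1 Context

A monotonic function $f:S\to\mathbb R^n$ on a finite simplicial complex determines a subcomplex $S^f_x$ for each $x\in\mathbb R^n$. A basic summary of this family is the *Hilbert function* $x\mapsto\dim H_i(S^f_x)$. It is the distribution function of a signed point measure $\mu_{H_i(f)}$, and such measures are vectorized in [7] for use in machine learning.

For the resulting features to be reliable, a small change in $f$ should displace the measure only slightly. This is the content of the main stability theorem [7, Theorem 1], whose substantial part reads
$$\|\mu_{H_i(f)}-\mu_{H_i(g)}\|_1^{\mathsf{KR}}\le n\,\|f-g\|_1\qquad(n=1,2).$$
The only earlier proof we know for $n=2$ passes through the $1$-presentation distance $d^1_{\mathcal I}$:
$$\|\mu_{H_i(f)}-\mu_{H_i(g)}\|_1^{\mathsf{KR}}\;\le\; n\,d^1_{\mathcal I}\big(H_i(f),H_i(g)\big)\;\le\; n\,\|f-g\|_1 .$$
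The first inequality is due to Oudot and Scoccola [8, Theorem 1.5]. The second is due to Bjerkevik and Lesnick [1, Theorem 1.9(i)], whose proof takes about eight pages and must control presentations of the homology modules as the filtration varies. The theorem itself, however, concerns only dimensions.

### 1.2 Contributions

We work with dimensions throughout, following this scheme:
$$\{\text{change of filtration}\}\xrightarrow{\text{subdivide}}\{\text{moves of one simplex}\}\xrightarrow{\text{rank–nullity}}\{\text{rectangles}\}\xrightarrow{\text{corners}}\{\text{transport plan}\}.$$

- We prove [7, Theorem 1] in full, with a slightly finer bound (Theorem 1).
- We show that its constant $2$ and its restriction to $n\le2$ are both necessary (Theorem 2).

**A direct proof.** The whole argument is in Appendices A.1–A.3. It invokes no result of persistence theory, and it uses no presentations, resolutions, barcodes or distances between modules. Ties between filtration values need no special treatment.

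**More parameters.** The case $n>2$ is posed as an open problem in [7, Section 3.1]. For $n=2$, our proof uses that an upward closed subset of a line has at most one minimal point. In a plane there can be many, and this gives counterexamples for $n=3$, already among graphs.

### 1.3 Related work

The closest argument is that of Skraba, Thoppe and Yogeshwaran [11]. They prove $\ell^p$-stability of the birth times and of the death times of a one-parameter filtration by studying changes in the weights of individual faces, and their theorem implies the case $n=1$. Cutting a deformation into pieces along which the order of the simplices is fixed is the method of Cohen-Steiner, Edelsbrunner and Morozov [3] and of Skraba and Turner [12], and it is also used in [1]. That an added simplex either creates or destroys one homology class is the basis of the algorithm of Delfinado and Edelsbrunner [4]. What we add to these ideas is the exact description of a move in several parameters, formula (2), together with its consequences.

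The Euler characteristic part of Theorem 1 was already elementary, and we argue essentially as in [6, 7]. For a *fixed* complex and any $n$, Lipschitz continuity is shown in [10, Appendix E.2]. Feng, Wachira and Wei [5] apply the bound of [8] to measures averaged over translated grids.

## 2 Background

Fix a field $\Bbbk$, and order $\mathbb R^n$ coordinatewise.

**Simplicial complexes.** Let $S$ be a finite simplicial complex, and let $S_j$ be its set of $j$-simplices. For any function $u:S\to\mathbb R^n$, put
$$S^u_x=\{\tau\in S:u(\tau)\le x\},\qquad \|u\|_1=\sum_{\tau\in S}\|u(\tau)\|_1 .$$
The function $u$ is *monotonic* if $\tau\subseteq\tau'$ implies $u(\tau)\le u(\tau')$. In that case each $S^u_x$ is a subcomplex.

**Homology.** Orient the simplices, and let $\partial$ be the boundary operator of $S$ over $\Bbbk$, with $\partial=0$ on vertices. For an arbitrary subset $A\subseteq S$, let $V_j(A)$ be the span of $\{\partial\tau:\tau\in A\cap S_j\}$, and define
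$$\beta_i(A)=|A\cap S_i|-\dim V_i(A)-\dim V_{i+1}(A).\tag{1}$$
If $A$ is a subcomplex, rank–nullity gives $\beta_i(A)=\dim H_i(A)$.

**Signed measures.** A *point measure* is a finite integer combination of Dirac measures. The *distribution function* of a measure $\mu$ is $F_\mu(x)=\mu(\{y:y\le x\})$. A point measure is determined by its distribution function, because $F_\mu$ is linear in $\mu$ and is nonzero at any minimal atom of $\mu$.

**Definition 1** ([7]). For monotonic $f$, the *Hilbert decomposition signed measure* $\mu_{H_i(f)}$ is the point measure with distribution function $x\mapsto\dim H_i(S^f_x)$. The *Euler decomposition signed measure* is $\mu_{\chi(f)}=\sum_i(-1)^i\mu_{H_i(f)}$.

These measures exist. Indeed, the Hilbert function is a finite integer combination of indicators of boxes $\prod_r[a_r,a'_r)$ with $a'_r\le\infty$. Such an indicator is the distribution function of $\bigotimes_r(\delta_{a_r}-\delta_{a'_r})$, where $\delta_\infty=0$.

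**Definition 2.** Let $\mu$ be a finite signed Borel measure of total mass zero, with Jordan decomposition $\mu^+-\mu^-$. Its *Kantorovich–Rubinstein norm* is $\|\mu\|^{\mathsf{KR}}_p=\inf_\psi\int\|x-y\|_p\,d\psi(x,y)$, where $\psi$ ranges over the couplings of $\mu^+$ and $\mu^-$.

We call $\delta_x-\delta_y$ a *dipole* of *length* $\|x-y\|_1$. The negative of a dipole is a dipole of the same length. The following fact is standard, and we include its proof.

**Lemma 1.** *If $\mu$ is a finite sum of dipoles of total length $L$, then $\|\mu\|_1^{\mathsf{KR}}\le L$.*

## 3 Moves and the stability of signed measures

This section states the results, and Appendix A proves them in the same order.

### 3.1 Hilbert and Euler signed measures

Fix $i\in\mathbb N$. For any $u:S\to\mathbb R^n$, monotonic or not, set
$$h_u(x)=\beta_i(S^u_x).$$
For monotonic $u$ this is the Hilbert function. Allowing arbitrary $u$ lets us move the simplices in any order.

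**Definition 3.** Let $T\subseteq\mathbb R$ be finite. Two functions $u,v:S\to T^n$ *differ by a move of $\sigma$* if they agree except in one coordinate of their value at $\sigma$, where they take consecutive elements of $T$. The distance between these two elements is the *length* of the move.

For $n=2$, a move changes the sublevel sets only on a thin half-infinite strip. Along the strip, $\sigma$ destroys a class until its boundary falls into the span of the other boundaries, and from then on it creates one. So in each degree the Hilbert function changes on at most one rectangle, whose corners pair up across the strip.

**Lemma 2.** *Let $n\in\{1,2\}$, and let $u,v$ differ by a move of $\sigma$ of length $\ell$. Then $h_u-h_v$ is the distribution function of a sum of dipoles of length $\ell$. Their number is at most $1$ if $\dim\sigma=i$, at most $n$ if $\dim\sigma=i+1$, and $0$ otherwise.*

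Summing over moves gives the stability theorem.

**Theorem 1** (cf. [7, Theorem 1]). *Let $S$ be a finite simplicial complex, let $f,g:S\to\mathbb R^n$ be monotonic, and put $d_j=\sum_{\tau\in S_j}\|f(\tau)-g(\tau)\|_1$.*

1. *If $n\in\{1,2\}$, then for every $i\in\mathbb N$,*
$$\|\mu_{H_i(f)}-\mu_{H_i(g)}\|^{\mathsf{KR}}_1\;\le\; d_i+n\,d_{i+1}\;\le\; n\,\|f-g\|_1 .$$
2. *For every $n$, we have $\|\mu_{\chi(f)}-\mu_{\chi(g)}\|^{\mathsf{KR}}_1\le\|f-g\|_1$.*

### 3.2 Optimality and more parameters

A single move is also enough to show the limits of Theorem 1.

**Theorem 2.** *Fix $i\in\mathbb N$. For monotonic $f,g:S\to\mathbb R^n$, write $D(f,g)=\|\mu_{H_i(f)}-\mu_{H_i(g)}\|_1^{\mathsf{KR}}$.*

1. *For $n=2$, there are $S,f,g$ with $\|f-g\|_1=1$ and $D(f,g)=2$.*
2. *For $n\ge3$ and $k\ge1$, there are $S,f,g$ with $|S|\le2^{i+3}k$, $\|f-g\|_1=1$ and $D(f,g)\ge2k$.*
3. *For $n\ge2$, we always have $D(f,g)\le\big(1+(2|S|)^{n-2}\big)\|f-g\|_1$.*

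Thus for $n\ge3$ the constant must depend on the complex. For $n=3$, its worst case grows linearly with the number of simplices.

### 3.3 Vectorizations of signed measures

For completeness, we also record the estimates that carry stability over to feature vectors [7, Theorems 2 and 3]. They play no role in Theorem 1, and our short proofs follow the ideas of [2, 7].

For $K\in L^2(\mathbb R^n)$, write $K_y=K(\cdot-y)$ and $K*\mu=\int K_y\,d\mu(y)$. For a Borel measure $\alpha$ on the unit sphere $\mathbb S^{n-1}$, write $\pi^\theta(x)=\langle x,\theta\rangle$ and
$$SW^\alpha(\mu,\nu)=\int\|\pi^\theta_*(\mu-\nu)\|_1^{\mathsf{KR}}\,d\alpha(\theta).$$

**Proposition 1.** *Let $\mu,\nu$ be finite signed Borel measures on $\mathbb R^n$ of equal total mass.*

1. *If $\|K_y-K_z\|_2\le c\|y-z\|_2$ for all $y,z$, then $\|K*\mu-K*\nu\|_2\le c\,\|\mu-\nu\|_2^{\mathsf{KR}}$.*
2. *We have $SW^\alpha(\mu,\nu)\le\alpha(\mathbb S^{n-1})\,\|\mu-\nu\|_2^{\mathsf{KR}}$.*
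3. *There is a map $\Phi$ from the measures of total mass zero to a Hilbert space such that, for all such $\mu,\nu$, we have $\langle\Phi(\mu),\Phi(\nu)\rangle=e^{-SW^\alpha(\mu,\nu)}$ and $\|\Phi(\mu)-\Phi(\nu)\|^2\le2\,SW^\alpha(\mu,\nu)$.*

Since $\|\cdot\|^{\mathsf{KR}}_2\le\|\cdot\|^{\mathsf{KR}}_1$, these bounds compose with Theorem 1.

**Remark 1.** The last inequality is printed without the square in [7, Theorem 3]. The square is needed: with $s=SW^\alpha(\mu,\nu)$, the distance between the feature vectors equals $\sqrt{2-2e^{-s}}$, which exceeds $2s$ for small $s>0$.

## 4 Conclusions

The stability of the Hilbert decomposition signed measure comes down to one fact: once a vector lies in a growing subspace, it stays there. With two parameters, this limits the effect of a move to two dipoles. With three, a move can produce arbitrarily many.

**Limitations.** The proof sees only Hilbert functions. It does not recover the stability of the presentation distance proved in [1], which is a statement about the modules themselves.

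**Future work.** For $n\ge4$, there is a gap between the lower and upper bounds of Theorem 2. It would also be useful to identify classes of three-parameter filtrations that admit a uniform constant.

## Appendix A Proofs

### A.1 Proof of Lemma 1

Write $\mu=\sum_k(\delta_{x_k}-\delta_{y_k})$. If $x_k=y_k$, delete that dipole. If $y_k=x_l$ with $k\ne l$, replace the two dipoles by $\delta_{x_k}-\delta_{y_l}$. Each operation preserves the sum, reduces the number of dipoles, and does not increase the total length.

When neither operation applies, we have $\mu^+=\sum_k\delta_{x_k}$ and $\mu^-=\sum_k\delta_{y_k}$. Then $\sum_k\delta_{(x_k,y_k)}$ is a coupling of cost at most $L$. ∎

### A.2 Proof of Lemma 2

We first compute $h_u-h_v$ for arbitrary $n\geq1$. After permuting coordinates and possibly exchanging $u$ and $v$, we may assume that
$$u(\sigma)=(a,b),\qquad v(\sigma)=(a',b),\qquad a'=a+\ell,\qquad b\in\mathbb R^{n-1}.$$
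Let $Q=\{y\in\mathbb R^{n-1}:y\ge b\}$, and put $A_y=S^v_{(a,y)}$ for $y\in Q$.

For $x$ outside the strip $[a,a')\times Q$, we have $S^u_x=S^v_x$. For $x=(t,y)$ inside it, we have
$$S^v_x=A_y\qquad\text{and}\qquad S^u_x=A_y\sqcup\{\sigma\},$$
because no element of $T$ lies strictly between $a$ and $a'$. Let $j=\dim\sigma$ and
$$U=\{y\in Q:\partial\sigma\in V_j(A_y)\}.$$
Since $A_y$ grows with $y$, the set $U$ is upward closed. Adding $\sigma$ to $A_y$ adds one $j$-simplex. It leaves $\dim V_j$ unchanged if $y\in U$, and raises it by one otherwise. Hence (1) gives
$$h_u-h_v=\begin{cases}\mathbf 1_{[a,a')\times U}&\text{if } j=i,\\ \mathbf 1_{[a,a')\times U}-\mathbf 1_{[a,a')\times Q}&\text{if } j=i+1,\\ 0&\text{otherwise.}\end{cases}\tag{2}$$

If $n=1$, then $Q$ is a single point, so (2) is $0$ or $\pm\mathbf 1_{[a,a')}$. The latter is the distribution function of the dipole $\pm(\delta_a-\delta_{a'})$.

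If $n=2$, then $Q=[b,\infty)$, and $U$ is empty or a half-line $[c,\infty)$. The endpoint $c$ belongs to $U$ because $A_{c+\varepsilon}=A_c$ for small $\varepsilon>0$. The two indicators in (2) are then the distribution functions of
$$\delta_{(a,c)}-\delta_{(a',c)}\qquad\text{and}\qquad\delta_{(a,b)}-\delta_{(a',b)},$$
where the first is omitted if $U$ is empty. Both are dipoles of length $\ell$. ∎

### A.3 Proof of Theorem 1

*Claim 1.* Let $T$ be the set of all coordinates of all values of $f$ and $g$. Turn $f$ into $g$ one simplex and one coordinate at a time, stepping through the elements of $T$ that lie between the old and the new value. This is a finite sequence of moves, and the moves of $\sigma$ have total length $\|f(\sigma)-g(\sigma)\|_1$.

Summing Lemma 2 along the sequence shows that $h_f-h_g$ is the distribution function of a sum of dipoles of total length at most $d_i+n\,d_{i+1}$. Since $f$ and $g$ are monotonic, $h_f-h_g$ is also the distribution function of $\mu_{H_i(f)}-\mu_{H_i(g)}$. The two measures therefore coincide, and Lemma 1 gives the claim.

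*Claim 2.* In the alternating sum of (1) over $i$, the terms $\dim V_j$ cancel, since $V_0=0$. So $\sum_i(-1)^i\beta_i(A)=\sum_{\tau\in A}(-1)^{\dim\tau}$. Taking $A=S^f_x$ and comparing distribution functions gives $\mu_{\chi(f)}=\sum_\tau(-1)^{\dim\tau}\delta_{f(\tau)}$, and likewise for $g$. Thus
$$\mu_{\chi(f)}-\mu_{\chi(g)}=\sum_{\tau\in S}(-1)^{\dim\tau}\big(\delta_{f(\tau)}-\delta_{g(\tau)}\big)$$
is a sum of dipoles of total length $\|f-g\|_1$, and Lemma 1 applies. ∎

### A.4 Proof of Theorem 2

*A family of examples.* Let $\sigma$ be a set of $i+2$ vertices, and let $w_1,\dots,w_k$ be further vertices. Let $S$ consist of the nonempty proper subsets of the sets $\sigma\cup\{w_r\}$. This is a union of $k$ spheres glued along $\sigma$, and $|S|\le2^{i+3}k$.

For each $r$, choose an $(i+1)$-simplex $\tau_r\ni w_r$ and a point $y_r\in\mathbb N^{n-1}$. Put $f(\tau_r)=(0,y_r)$, and $f=0$ on all other simplices. Let $g$ agree with $f$, except that $g(\sigma)=(1,0,\dots,0)$. Both functions are monotonic, since $\sigma$ and the $\tau_r$ are maximal simplices. They differ by one move of length $1$, so (2) applies with $j=i+1$ and $b=0$. We claim that
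$$U=\{y: y\ge y_r\text{ for some }r\}.$$

If $y\ge y_r$, then $A_y$ contains every facet of $\sigma\cup\{w_r\}$ other than $\sigma$. So $\partial\partial=0$ gives $y\in U$.

Suppose instead that $y\in Q$ lies above no $y_r$, so that $A_y$ contains no $\tau_r$. Each $(i+1)$-simplex $\tau\in A_y$ contains some $w_r$. Its $i$-face $\tau\cap\tau_r$ lies in no $(i+1)$-simplex of $S$ other than $\tau$ and $\tau_r$. In a relation $\partial\sigma=\sum_{\tau\in A_y\cap S_{i+1}}c_\tau\,\partial\tau$, every $c_\tau$ would therefore vanish. Since $\partial\sigma\neq0$, we get $y\notin U$.

Let $\lambda$ be the point measure with distribution function $\mathbf 1_U$. By (2),
$$\mu_{H_i(f)}-\mu_{H_i(g)}=(\delta_0-\delta_1)\otimes(\lambda-\delta_0).$$
The positive and negative parts of this measure have disjoint supports in $\mathbb Z^n$, so every coupling moves all of the mass a distance of at least $1$. That mass is the total variation of $\lambda-\delta_0$, which is therefore a lower bound for $D(f,g)$.

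*Claim 1.* Take $n=2$, $k=1$ and $y_1=1$. Then $\lambda=\delta_1$, so $D(f,g)\ge2$. Theorem 1 gives equality.

*Claim 2.* For $n=3$, take $y_r=(r,k+1-r)$. Then
$$\lambda=\sum_{r=1}^k\delta_{(r,\,k+1-r)}-\sum_{r=1}^{k-1}\delta_{(r+1,\,k+1-r)}.$$
Indeed, $\{r:y_r\le y\}$ is an interval of integers. In the distribution function at $y$, the first sum counts its elements and the second counts its consecutive pairs. So $\lambda-\delta_0$ has total variation $2k$. For $n>3$, pad the $y_r$ with zeros.

*Claim 3.* Consider any move, in the notation of A.2. Cut each of the first $n-2$ factors $[b_s,\infty)$ of $Q$ at the values of the corresponding coordinate of $v$. Since $b_s$ is one of these values, each factor splits into at most $|S|$ half-open intervals. This gives at most $|S|^{n-2}$ boxes $R\subseteq\mathbb R^{n-2}$.

Over one box, $A_y$ depends only on the last coordinate of $y$. As in A.2, the part of $U$ over $R$ is then empty or of the form $R\times[c,\infty)$. The indicator of $[a,a')\times R\times[c,\infty)$ is the distribution function of a sum of at most $2^{n-2}$ dipoles of length $\ell$, one for each finite corner of $R$. The term with $Q$ in (2) contributes one more dipole. Summing over moves as in A.3 gives the bound. ∎

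### A.5 Proof of Proposition 1

Let $\psi$ be any coupling of $(\mu-\nu)^+$ and $(\mu-\nu)^-$, so that $\mu-\nu=\int(\delta_y-\delta_z)\,d\psi(y,z)$.

*Claim 1.* We have $K*\mu-K*\nu=\int(K_y-K_z)\,d\psi$. By Minkowski's inequality, its $L^2$-norm is at most $c\int\|y-z\|_2\,d\psi$. Take the infimum over $\psi$.

*Claim 2.* We use the classical identity $\|\lambda\|_1^{\mathsf{KR}}=\int_{\mathbb R}|F_\lambda(t)|\,dt$ for finite signed measures $\lambda$ of total mass zero on the line [13]. With $G_\mu(\theta,t)=\mu(\{x:\langle x,\theta\rangle\le t\})$, it gives
$$\|\pi_*^\theta(\mu-\nu)\|_1^{\mathsf{KR}}=\int|G_\mu-G_\nu|(\theta,t)\,dt\le\int|\langle y-z,\theta\rangle|\,d\psi\le\int\|y-z\|_2\,d\psi .$$
Take the infimum over $\psi$, then integrate over $\theta$.

*Claim 3.* Let $E_\mu$ be the indicator of $\{(\theta,t,s):s\le G_\mu(\theta,t)\}$. By the same identity,
$$SW^\alpha(\mu,\nu)=\iiint(E_\mu-E_\nu)^2\,ds\,dt\,d\alpha(\theta).$$
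So on each class of measures at finite distance from one another, $SW^\alpha$ is a squared Hilbert space distance. The kernel $e^{-\|p-q\|^2}$ is positive semidefinite on any real Hilbert space [9], and $e^{-SW^\alpha}$ vanishes between different classes. Hence $e^{-SW^\alpha}$ is positive semidefinite, and it has a feature map $\Phi$ into its reproducing kernel Hilbert space. Finally,
$$\|\Phi(\mu)-\Phi(\nu)\|^2=2-2e^{-SW^\alpha(\mu,\nu)}\le2\,SW^\alpha(\mu,\nu).\qquad∎$$
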